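# The Gap of the Spectral Relaxation in Online Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Spectral Control competes with $(\kappa,\gamma)$-diagonalizably stable linear policies by learning over a larger, convex class of spectral controllers. We determine how much stronger the larger class is under quadratic costs. When the state matrix is stable and positive semidefinite, polylogarithmically many spectral filters attain, to within $\varepsilon$, the best competitive ratio that any causal controller has against the clairvoyant optimum. This ratio is at most $2(1+\|B\|)^2$, whatever the dimension and the stability margin. In contrast, the best diagonalizably stable policy, even chosen in hindsight, loses a worst-case factor of $\Theta(\log(1/\gamma))\cdot\gamma^{-\Theta(1/\kappa^2)}$. Spectral controllers keep a margin-free ratio on every system that admits a diagonalizably stable policy.

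## 1 Introduction

Consider a known linear dynamical system with state $x_t\in\mathbb R^d$, input $u_t\in\mathbb R^n$ and adversarial disturbance $w_t\in\mathbb R^d$:
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0 .$$
Brahmbhatt, Buzaglo, Druchyna and Hazan [5] introduced Online Spectral Control (OSC), which has low regret against the class $\mathcal S_{\kappa,\gamma}$ of diagonalizably stable policies. These are the policies $u_t=Kx_t$ whose closed loop has eigenvalues in $[0,1-\gamma]$ and whose gain and eigenbasis are controlled by $\kappa$. Since optimizing over $K$ is nonconvex, OSC learns a *spectral controller*, which is a linear function of a few fixed convolutions of the past disturbances.

**The Gap of the Relaxation.** The analysis in [5] shows that passing to spectral controllers loses essentially nothing. We ask how much it gains. To measure this, we use the quadratic cost and its clairvoyant optimum,
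$$J_T(\pi;w)=\sum_{t=0}^T\big(\|x_t^\pi\|^2+\|u_t^\pi\|^2\big),\qquad \mathrm{OPT}_T(w)=\min_{u_0,\dots,u_T}J_T(u;w).$$
The *competitive ratio* $\mathrm{CR}(\pi)$ is the least $\alpha$ such that $J_T(\pi;w)\le\alpha\,\mathrm{OPT}_T(w)$ for all $T$ and $w$. We write $\alpha^\star$ for its infimum over all causal policies. Comparing both classes with $\mathrm{OPT}_T$ determines the gap between them. It also shows how demanding $\mathcal S_{\kappa,\gamma}$ is as a benchmark.

### 1.1 Our Contributions

Call a system *$\gamma$-symmetric* if $A=A^\top$ and $0\preceq A\preceq(1-\gamma)I$. The matrix $B$ is arbitrary.

**Spectral Controllers Are Optimally Competitive:** On every $\gamma$-symmetric system, polylogarithmically many filters achieve ratio $\alpha^\star+\varepsilon$. The reason is that every ratio above $\alpha^\star$ is achieved by a controller with all its poles in $[0,1-\gamma]$.

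**A Ratio Free of the Margin:** On these systems $\alpha^\star\le2(1+\|B\|)^2$. A bound independent of $\gamma$, $d$ and $n$ holds for every system with $\mathcal S_{\kappa,\gamma}\neq\emptyset$. With complex eigenvalues, $\alpha^\star$ can be $\Omega(1/\gamma)$.

**Matching Bounds on the Gap:** In the worst case, the best policy in $\mathcal S_{\kappa,\gamma}$ costs $\Theta(\log(1/\gamma))\cdot\gamma^{-\Theta(1/\kappa^2)}$ times as much as the best spectral controller. The gap is polynomial in $1/\gamma$ for each fixed $\kappa$. It falls to $\Theta(\log(1/\gamma))$ exactly when $\kappa^2=\Omega(\log(1/\gamma))$.

| Policy class | Parameter matrices | Competitive ratio |
|---|---|---|
| Disturbance-action policies [9] | $O(\gamma^{-1}\log(T/\gamma))$ | $\alpha^\star$ |
| $\mathcal S_{\kappa,\gamma}$ (Theorem 2.2) | $1$ | $\Theta(\log\frac1\gamma)\,\gamma^{-\Theta(1/\kappa^2)}$ |
| All policies $u_t=Kx_t$ (Theorem 2.2) | $1$ | $\Theta(\log\frac1\gamma)$ |
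| **Spectral controllers (Theorem 2.1)** | $O(\log^2(T/\gamma))$ | $\alpha^\star$, and $\alpha^\star\le 8$ |

*Table 1: $\gamma$-symmetric systems with $\|B\|\le1$. The middle rows are worst cases over systems. The first and last rows allow an additive term independent of $T$ for bounded disturbances. In [9], the margin of the optimal controller is an assumption.*

### 1.2 Related Work

**Online Nonstochastic Control:** Agarwal et al. [1] introduced the disturbance-action relaxation. Spectral filters come from sequence prediction [13]. They were brought to online control in [5], and then to partial observation [6] and distributed control [7]. Xu [18] obtains the sharp dependence of regret on $\gamma$ for Lipschitz costs. These results bound regret against a benchmark, whereas we study the quality of the benchmark.

**Competitive Control:** Early bounded ratios required special actuation or disturbance structure [12, 17]. Goel and Hassibi [11] reduced the general problem to $H_\infty$ control through a whitening filter. Sabag, Lale and Hassibi [16] gave an eigenvalue formula for $\alpha^\star$ and an optimal controller. Algorithm 1 follows the whitening approach, and identity (5.4) is a form of their formula for symmetric systems. The same factorization underlies the robustness margin of Glover and McFarlane [8]. What we add is the uniform bound on $\alpha^\star$ and the location of the poles.

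The closest work is by Goel, Agarwal, Singh and Hazan [9]. They show that disturbance-action policies approximate an optimally competitive controller, so that regret minimization inherits its ratio. Corollary 2.4 uses their strategy, with exponentially fewer parameters as a function of $1/\gamma$.

**Static and Dynamic Feedback:** Linear policies are known to fall short of the clairvoyant optimum [10]. On the other hand, static feedback is optimally competitive for scalar systems [16], and is $H_\infty$-optimal for stable symmetric systems in continuous time [14]. Theorem 2.2 shows that its competitive ratio is nevertheless unbounded over symmetric systems. Diagonal single-input systems with geometrically decaying entries, similar to our hard instance, appear in work on feedback diagonalization [4].

## 2 Algorithm and Main Result

We construct a competitive controller explicitly, and then show that spectral filters can represent it. The construction needs one simultaneous diagonalization. For a $\gamma$-symmetric system, Lemma 5.1 provides an invertible $F$ and a diagonal $\Lambda$, with $0\preceq\Lambda\preceq(1-\gamma)I$, such that
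$$A=F\Lambda F^\top,\qquad I+A^2+BB^\top=F(I+\Lambda^2)F^\top. \tag{2.1}$$
Throughout, we write $G=(F^\top F)^{-1}$ and $\tilde B=F^{-1}B$.

### 2.1 Algorithm

> **Algorithm 1: Competitive controller with real poles**
>
> 1. **Input:** a $\gamma$-symmetric system and a target ratio $\alpha>\alpha^\star$.
> 2. Set $a=1/\alpha$, $\;Z=(1-a)I+a\Lambda^2-\Lambda G^{-1}\Lambda$, and $v_0=0$.
> 3. **For** $t=0,1,\dots$:
>    - Compute $y_t=Z^{-1}\Lambda(F^\top x_t-v_t)$ and play $u_t=-\tilde B^\top y_t$.
>    - Recover $w_t$ from $x_{t+1}$ and set $v_{t+1}=\Lambda v_t+F^{-1}w_t$.

### 2.2 Main Result

The policy classes are defined in Section 3. We take $\gamma\le1/2$ and $\kappa_B\ge\max\{1,\|B\|\}$. The letters $c,C$ denote positive absolute constants.

**Theorem 2.1 (Spectral controllers).** *Every $\gamma$-symmetric system has $\alpha^\star\le2(1+\|B\|)^2$. Let $\varepsilon\in(0,1]$, and suppose the memory $m$ and the number of filters $h\le m$ satisfy*

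1. $m\ge C\gamma^{-1}\log\big(\kappa_B/(\gamma\varepsilon)\big)$,
2. $h\ge\min\{m,\;C\log^2(m\kappa_B/\varepsilon)\}$.

*Then some spectral controller $M$ with $\max_j\|M_j\|\le C\kappa_B^4m^8$ has $\mathrm{CR}(M)\le\alpha^\star+\varepsilon$.*

**Theorem 2.2 (Linear policies).** *Let $\kappa\ge1$ and $\gamma\le1/100$.*

*(a) Every $\gamma$-symmetric system with $\|B\|\le1$ has a policy $K\in\mathcal S_{\kappa,\gamma}$ with*
$$\mathrm{CR}(K)\le C\log(1/\gamma)\,\gamma^{-800/\kappa^2}.$$

*(b) There are a controllable single-input $\gamma$-symmetric system with $\|B\|\le1$ and a nonzero periodic $w$ such that, for all large $T$,*
$$\inf_{K\in\mathcal S_{\kappa,\gamma}}J_T(K;w)\ge c\log(1/\gamma)\,\gamma^{-1/(600\kappa^2)}\;\mathrm{OPT}_T(w).$$

*(c) On that system, every matrix $K$ has $\mathrm{CR}(K)\ge c\log(1/\gamma)$.*

With $\varepsilon=\kappa_B=1$, Theorem 2.1 gives $\mathrm{OPT}_T\le\inf_MJ_T(M;w)\le9\,\mathrm{OPT}_T$. Together with Theorem 2.2, this answers our question.

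**Corollary 2.3 (The gap).** *For these $m,h$, all $\kappa\ge1$ and all $\gamma\le1/100$,*
$$c\log\tfrac1\gamma\cdot\gamma^{-1/(600\kappa^2)}\;\le\;\sup\frac{\inf_{K\in\mathcal S_{\kappa,\gamma}}J_T(K;w)}{\inf_MJ_T(M;w)}\;\le\;C\log\tfrac1\gamma\cdot\gamma^{-800/\kappa^2}.$$
*The supremum is over $\gamma$-symmetric systems with $\|B\|\le1$ and over $T,w$ with $\mathrm{OPT}_T(w)>0$.*

An online learner can collect this gain. Write $\zeta_t=(u_t,x_t)$.

**Corollary 2.4 (Learning).** *Let the system be $\gamma$-symmetric and $\|w_t\|\le W$. Let $c_t$ be adversarial convex costs with $\mu\|\zeta\|^2\le c_t(\zeta)\le\beta\|\zeta\|^2$, where $\mu>0$. Run on a suitable Euclidean ball with $O(\log^2(\kappa\kappa_BT/\gamma))$ filters, OSC satisfies*
$$\sum_tc_t(\zeta_t)\le\min\Big\{\frac\beta\mu\,\alpha^\star\min_u\sum_tc_t(\zeta_t^u),\ \inf_{K\in\mathcal S_{\kappa,\gamma}}\sum_tc_t(\zeta^K_t)\Big\}+\mathrm{poly}\big(n,\kappa,\kappa_B,\beta,W,\tfrac1\gamma,\log T\big)\sqrt T .$$

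In particular, for small $\gamma$, the regret of OSC on the instance of Theorem 2.2(b) is negative and linear in $T$.

**Proof Roadmap.** Section 4 reduces the two theorems to five lemmas. Section 5 analyzes Algorithm 1, and Section 6 converts it into a spectral controller. Section 7 treats linear policies, and Section 8 proves Corollary 2.4. Section 9 removes symmetry, and Section 10 shows what fails for complex eigenvalues.

## 3 Preliminaries

### 3.1 Notation

Matrix norms are spectral unless stated otherwise, and $w_t=0$ for $t<0$. For a sequence $x$, let $\|x\|_T^2=\sum_{t=0}^T\|x_t\|^2$ and $\hat x(z)=\sum_tx_tz^{-t}$. Let $\rho(z)$ be the distance from $z\in\mathbb C$ to $[0,1-\gamma]$.

A rational matrix $V(z)$ that is analytic on $|z|\ge1$, including $\infty$, acts as a causal filter. By Parseval's identity and causality, its gain in $\|\cdot\|_T$ is at most $\max_{|z|=1}\|V(z)\|$.

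### 3.2 Setting

A *causal policy* chooses $u_t$ as an arbitrary function of $w_0,\dots,w_{t-1}$. The next two definitions are from [5].

**Definition 3.1.** The class $\mathcal S_{\kappa,\gamma}$ consists of the matrices $K$ for which $A+BK=HLH^{-1}$, with $L$ diagonal, $0\preceq L\preceq(1-\gamma)I$, $H$ real, and $\|K\|,\|H\|,\|H^{-1}\|\le\kappa$.

**Definition 3.2.** Let $(\sigma_j,\phi_j)$ be the orthonormal eigenpairs, in decreasing order, of the $m\times m$ Hankel matrix with entries $(1-\gamma)^{i+j-1}/(i+j-1)$. The *spectral controller* $M=(M_1,\dots,M_h)$ plays
$$u_t=\sum_{i=1}^m\Phi_i^Mw_{t-i},\qquad \Phi^M_i=\sum_{j=1}^h\sigma_j^{1/4}\phi_j(i)M_j .$$
We set $\Phi_i^M=0$ for $i>m$.

For a $\gamma$-symmetric system, the dynamics immediately give
$$\|w\|_{T-1}\le3\kappa_B\sqrt{\mathrm{OPT}_T(w)},\qquad \|x-x'\|_T\le\frac{\kappa_B}\gamma\|u-u'\|_T, \tag{3.1}$$
where $(u,x)$ and $(u',x')$ are any two trajectories with the same disturbances.

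## 4 Analysis Overview

In Sections 4–8 the system is $\gamma$-symmetric. The link between Algorithm 1 and spectral filters is the following class.

**Definition 4.1.** A policy $u_t=\sum_{i\ge1}\Phi_iw_{t-i}$ is a *real-pole policy with constant $\Gamma\ge1$* if $\Phi(z)=\sum_i\Phi_iz^{-i}$ is rational, has all its poles in $[0,1-\gamma]$, and satisfies $\|\Phi(z)\|\le\Gamma\rho(z)^{-2}$ whenever $0<\rho(z)\le1$.

**Lemma 4.2.** *We have $\alpha^\star\le2(1+\|B\|)^2$. For each $\alpha>\alpha^\star$, Algorithm 1 is well defined and has competitive ratio at most $\alpha$.*

**Lemma 4.3.** *Algorithm 1 is a real-pole policy with constant $8\alpha\kappa_B^2/\gamma^3$.*

**Lemma 4.4.** *Let $\Phi$ be a real-pole policy with constant $\Gamma$, and let $\eta\in(0,1]$. Suppose $m\ge C\gamma^{-1}\log(\Gamma/(\gamma\eta))$ and $h\ge\min\{m,C\log^2(m\Gamma/\eta)\}$. Then some $M$ with $\max_j\|M_j\|\le C\Gamma m^5$ satisfies $\sum_i\|\Phi_i-\Phi_i^M\|\le\eta$.*

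*Proof of Theorem 2.1.* Run Algorithm 1 with $\alpha=\alpha^\star+\varepsilon/2\le9\kappa_B^2$. By Lemma 4.3, we may apply Lemma 4.4 with $\Gamma=72\kappa_B^4/\gamma^3$ and $\eta=\gamma\varepsilon/(100\kappa_B^3)$. The inputs of $M$ and of Algorithm 1 differ by at most $\eta\|w\|_{T-1}$ in $\|\cdot\|_T$. Lemma 4.2 and (3.1) then give
$$\mathrm{CR}(M)\le\big(\sqrt\alpha+6\kappa_B^2\eta/\gamma\big)^2\le\alpha+\varepsilon/2 .$$
The bound on $\|M_j\|$ follows from $m\ge1/\gamma$. ∎

The next two lemmas concern linear policies, and both assume $\gamma\le1/100$.

**Lemma 4.5.** *If $\|B\|\le1$ and $0<\delta\le1/20$, then some $K\in\mathcal S_{\sqrt{20/\delta},\,\gamma}$ has $\mathrm{CR}(K)\le C\log(1/\gamma)\,\gamma^{-20\delta}$.*

**Lemma 4.6.** *Let $d=\lfloor\log_{100}(1/\gamma)\rfloor$ and $s_i=100^{-i}$, and consider*
$$A=\mathrm{diag}(1-s_1,\dots,1-s_d),\qquad B=(\sqrt{s_1},\dots,\sqrt{s_d})^\top .$$
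*Every $K$ has $\mathrm{CR}(K)\ge d/32$. For each $\kappa\ge1$ there is a nonzero periodic $w$ such that, for all $K\in\mathcal S_{\kappa,\gamma}$ and all $T$ exceeding one period,*
$$J_T(K;w)\ge2^{-14}\,d\;2^{(d+1)/(81\kappa^2)}\,\mathrm{OPT}_T(w).$$

*Proof of Theorem 2.2.* For (a) with $\kappa^2\ge400$, apply Lemma 4.5 with $\delta=20/\kappa^2$. For $\kappa^2<400$, use $K=0\in\mathcal S_{1,\gamma}$. By (3.1), its ratio is at most $1+\gamma^{-2}\le2\gamma^{-800/\kappa^2}$.

The system of Lemma 4.6 is $\gamma$-symmetric with $\|B\|\le1$. It is controllable because the $s_i$ are distinct and nonzero. Parts (b) and (c) follow from $2d\ge d+1\ge\log_{100}(1/\gamma)$ and $81\log_2100<600$. ∎

## 5 Competitive Ratio Results

### 5.1 A normal form

**Lemma 5.1.** *There exist $F$ and a diagonal $\Lambda$ with $0\preceq\Lambda\preceq(1-\gamma)I$ satisfying (2.1). They have the following properties.*

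*(a) $\tilde B\tilde B^\top=I+\Lambda^2-G-\Lambda G^{-1}\Lambda\preceq(I-\Lambda)^2$.*

*(b) The sequence $v_0=0$, $v_{t+1}=\Lambda v_t+F^{-1}w_t$ satisfies $\|v\|_T^2\le\mathrm{OPT}_T(w)$.*

*(c) $\Lambda\preceq(1-\gamma)G$, $\;G\preceq I$, and $\|F\|\le1+\|B\|$.*

*Proof.* Let $N=I+A^2+BB^\top$ and $r=1-\gamma$. Since $(rI-A)(r^{-1}I-A)\succeq0$, we have $N\succeq(r+r^{-1})A$. Each eigenvalue of $N^{-1/2}AN^{-1/2}$ can therefore be written as $\lambda/(1+\lambda^2)$ with $\lambda\in[0,r]$. Write this matrix as $O\Lambda(I+\Lambda^2)^{-1}O^\top$ with $O$ orthogonal. Then $F=N^{1/2}O(I+\Lambda^2)^{-1/2}$ satisfies (2.1).

For (a), multiply the second identity in (2.1) by $F^{-1}$ on the left and $F^{-\top}$ on the right. The resulting expression for $\tilde B\tilde B^\top$ equals $(I-\Lambda)^2-(G-\Lambda)G^{-1}(G-\Lambda)$.

For (b), define
$$V(z)=(zI-\Lambda)^{-1}F^{-1}\,[\,-B,\ \ zI-A\,].$$
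This causal filter maps any trajectory $(u,x)$ with disturbances $w$ to $v$. On $|z|=1$,
$$BB^\top+(zI-A)(zI-A)^*=N-(z+\bar z)A=F(zI-\Lambda)(zI-\Lambda)^*F^\top .$$
Hence $VV^*=I$ there, and (b) follows.

For (c), the first inequality is congruent to $A\preceq(1-\gamma)I$. The maximum principle gives $\|F^{-1}\|=\|V(\infty)\|\le1$, so $G\preceq I$. Finally, $E=FF^\top$ satisfies $E+AE^{-1}A=N$, that is, $E=I+BB^\top+A(I-E^{-1})A$. With $f=\|F\|\ge1$ we get $f^2\le2+\|B\|^2-f^{-2}$, and so $f-1/f\le\|B\|$. ∎

Define
$$Y_a=(1-a)(I-\Lambda^2)-(I-G),\qquad a^\star=\max\{a:Y_a\succeq0\}\le1 .$$
The next lemma is the step that removes the dependence on $\gamma$.

**Lemma 5.2.** $a^\star\ge1/(2\|F\|^2)$.

*Proof.* Let $R=(I-G)^{1/2}$. Since $R^2\preceq I-\Lambda$, we have $\|R(I-\Lambda)^{-1}R\|\le1$. Also $\|R(I+\Lambda)^{-1}R\|\le\|R\|^2=1-\|F\|^{-2}$. The average of $(I-\Lambda)^{-1}$ and $(I+\Lambda)^{-1}$ is $(I-\Lambda^2)^{-1}$. Hence $\|R(I-\Lambda^2)^{-1}R\|\le1-a$ for $a=1/(2\|F\|^2)$, which is equivalent to $Y_a\succeq0$. ∎

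In particular, $Y_0=G-\Lambda^2\succeq a^\star(I-\Lambda^2)\succ0$. The normal form also solves the linear quadratic regulator.

**Lemma 5.3.** *Let $X=(FY_0F^\top)^{-1}$ and $K_{\rm lq}=-\tilde B^\top\Lambda Y_0^{-1}F^{-1}$. Then*
$$(A+BK_{\rm lq})FY_0=FY_0\Lambda. \tag{5.1}$$
*For all $x,u$, writing $x^+=Ax+Bu$ and $e=u-K_{\rm lq}x$,*
$$\|x\|^2+\|u\|^2+(x^+)^\top Xx^+=x^\top Xx+e^\top(I+B^\top XB)e. \tag{5.2}$$

*Proof.* Write $x=FY_0q$ and take $u=K_{\rm lq}x=-\tilde B^\top\Lambda q$. By Lemma 5.1(a),
$$F^{-1}x^+=(\Lambda G^{-1}Y_0-\tilde B\tilde B^\top\Lambda)q=Y_0\Lambda q,$$
which is (5.1). Thus $Xx^+=F^{-\top}\Lambda q$ and $u+B^\top Xx^+=0$, so this $u$ minimizes the left side of (5.2). The minimum value is
$$\|x\|^2+x^\top AF^{-\top}\Lambda q=x^\top F(Y_0+\Lambda^2)q=x^\top F^{-\top}q=x^\top Xx .$$
Expanding the quadratic around its minimizer gives (5.2). ∎

### 5.2 Proof of Lemma 4.2

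*Upper bound.* Fix $0<a<a^\star$ and put $Y=Y_a\succ0$. Define the diagonal matrices
$$D=aI+(1-a)\Lambda^2,\qquad D'=(1-a)I+a\Lambda^2,\qquad \Omega=DD'-\Lambda^2=a(1-a)(I-\Lambda^2)^2 .$$
Then $Y=G-D$, so $G^{-1}\preceq D^{-1}$. By Lemma 5.1(a),
$$Y+\tilde B\tilde B^\top=Z=D'-\Lambda G^{-1}\Lambda\succeq\Omega D^{-1}\succeq\Omega\succ0 .$$
So the algorithm is well defined. Its updates give $F^{-1}x_{t+1}-v_{t+1}=Zy_t-\tilde B\tilde B^\top y_t=Yy_t$. With $y_{-1}=0$, this reads
$$F^{-1}x_t=v_t+Yy_{t-1}\qquad(t\ge0). \tag{5.3}$$

Let $S_t=\|x_t\|^2+\|u_t\|^2+y_t^\top Yy_t=\|x_t\|^2+y_t^\top Zy_t$, and let $q=F^\top(x_t+F\Lambda y_t)$. We compute $S_t$ in two ways. Substituting $x_t=F^{-\top}q-F\Lambda y_t$ gives
$$S_t=q^\top Gq-2q^\top\Lambda y_t+y_t^\top D'y_t=q^\top Yq+a\|q-\Lambda y_t\|^2+(1-a)\|\Lambda q-y_t\|^2 .$$
The definition of $y_t$ and (5.3) give
$$S_t=q^\top F^{-1}x_t-y_t^\top\Lambda v_t=q^\top Yy_{t-1}+(q-\Lambda y_t)^\top v_t .$$
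Apply Cauchy–Schwarz to the second expression and use the first. This yields
$$S_t\le\sqrt{S_t}\,\big(y_{t-1}^\top Yy_{t-1}+\|v_t\|^2/a\big)^{1/2},$$
so $S_t\le y_{t-1}^\top Yy_{t-1}+\|v_t\|^2/a$. Summing over $t$ and using Lemma 5.1(b), we obtain $J_T\le\mathrm{OPT}_T/a$.

*Lower bound.* Let $\pi$ have finite ratio. Take $w_\tau=F\xi$ and all other disturbances zero. Since $\mathrm{OPT}_\tau=0$, the policy plays zero through time $\tau$, and $x_{\tau+1}=F\xi$. Its total cost is finite, so $x_t\to0$. Summing (5.2) gives $J_\infty(\pi;w)\ge\xi^\top Y_0^{-1}\xi$.

On the unit circle, $V^*\hat v$ is the transform of a two-sided square-summable trajectory with disturbances $w$. Its cost is $\sum_t\|v_t\|^2=\xi^\top(I-\Lambda^2)^{-1}\xi$, and its state at time $0$ tends to zero as $\tau\to\infty$. Since $A$ is stable, playing its inputs from $x_0=0$ costs at most $\xi^\top(I-\Lambda^2)^{-1}\xi+o(1)$.

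As $\xi$ is arbitrary, $Y_0^{-1}\preceq\mathrm{CR}(\pi)(I-\Lambda^2)^{-1}$, which means $1/\mathrm{CR}(\pi)\le a^\star$. The two bounds together show
$$\alpha^\star=1/a^\star, \tag{5.4}$$
and Lemmas 5.1(c) and 5.2 finish the proof. ∎

For a scalar system with $A>0$, (5.4) gives $\alpha^\star=(1-\lambda^2)/(\lambda/A-\lambda^2)$. As $A\to1$ with $B\ne0$ fixed, this tends to $1+1/\lambda>2$. So the factor $2$ in Theorem 2.1 cannot be lowered. For $A=0$ we get $\alpha^\star=1+\|B\|^2$, so the quadratic dependence on $\|B\|$ is also needed.

## 6 Approximation Results

We first locate the poles of Algorithm 1, keeping the notation of Section 5.2.

*Proof of Lemma 4.3.* By (5.3), $F^\top x_t=G^{-1}(v_t+Yy_{t-1})$. Hence
$$y_t=\Xi y_{t-1}+Z^{-1}\Lambda(G^{-1}-I)v_t,\qquad \Xi=Z^{-1}\Lambda G^{-1}Y,$$
and the transfer function from $w$ to $u$ is
$$\Phi(z)=-\tilde B^\top\,z(zI-\Xi)^{-1}\,Z^{-1}\Lambda(G^{-1}-I)\,(zI-\Lambda)^{-1}F^{-1}.$$
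Since $GD'-\Lambda^2=\Omega+YD'$, we have
$$Z\Lambda=\Lambda G^{-1}(GD'-\Lambda^2)=\Lambda G^{-1}Y\,(Y^{-1}\Omega+D').$$
Thus $\Xi=\Lambda(Y^{-1}\Omega+D')^{-1}$, or equivalently
$$\Omega^{1/2}\,\Xi\,\Omega^{-1/2}=\Lambda\Theta,\qquad\Theta=\big(\Omega^{1/2}Y^{-1}\Omega^{1/2}+D'\big)^{-1}.$$
From $Y\preceq(1-a)(I-\Lambda^2)$ we get $\Omega^{1/2}Y^{-1}\Omega^{1/2}\succeq a(I-\Lambda^2)=I-D'$. So $0\prec\Theta\preceq I$, and the symmetric matrix $\Theta^{1/2}\Lambda\Theta^{1/2}$ has its spectrum in $[0,1-\gamma]$. The identity
$$z(zI-\Lambda\Theta)^{-1}=I+\Lambda\Theta^{1/2}\big(zI-\Theta^{1/2}\Lambda\Theta^{1/2}\big)^{-1}\Theta^{1/2}$$
now shows that all poles of $\Phi$ lie in $[0,1-\gamma]$.

The condition number of $\Omega^{1/2}$ is at most $1/\gamma$, and $0\preceq I-G\preceq(1-a)I$. For $\rho=\rho(z)\le1$ we therefore have
$$\|z(zI-\Xi)^{-1}\|\le\frac2{\gamma\rho},\qquad\|Z^{-1}\|\le\frac1{a(1-a)\gamma^2},\qquad\|G^{-1}-I\|\le4\kappa_B^2(1-a).$$
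Also $\|(zI-\Lambda)^{-1}\|\le1/\rho$ and $\|\tilde B\|,\|\Lambda\|,\|F^{-1}\|\le1$. Multiplying these bounds proves the lemma. ∎

Algorithm 1 is a cascade of two systems whose poles may coincide, so it need not be diagonalizable. We therefore use a contour integral in place of the eigendecomposition in [5].

*Proof of Lemma 4.4.* We have $\Phi_i=\frac1{2\pi\mathrm i}\oint z^{i-1}\Phi(z)\,dz$ along any contour around $[0,1-\gamma]$. The contour $\rho=\gamma/2$ gives
$$\sum_{i>m}\|\Phi_i\|\le8\Gamma\gamma^{-3}e^{-\gamma m/2}\le\eta/2 .$$

Let $\psi_j(z)=\sum_{i=1}^m\phi_j(i)z^{i-1}$, so that $\int_0^{1-\gamma}\psi_j^2=\sigma_j$. Expanding in Legendre polynomials gives $|\psi_j|\le m\sqrt{2\sigma_j}$ on $[0,1-\gamma]$. Consider the Bernstein ellipse of this interval with parameter $1+1/m$. On it, Bernstein's inequality gives $|\psi_j|\le em\sqrt{2\sigma_j}$, and $1/(16m^2)\le\rho\le1$. Hence
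$$N_j:=\sum_{i=1}^m\phi_j(i)\Phi_i=\frac1{2\pi\mathrm i}\oint\psi_j(z)\Phi(z)\,dz\qquad\text{satisfies}\qquad\|N_j\|\le C\Gamma m^5\sqrt{\sigma_j}.$$
Set $M_j=\sigma_j^{-1/4}N_j$. Hilbert's inequality gives $\sigma_j\le\pi$, so $\|M_j\|\le C\Gamma m^5$.

For $i\le m$ we have $\Phi_i-\Phi_i^M=\sum_{j>h}\phi_j(i)N_j$. These errors vanish if $h=m$. Otherwise their norms sum to at most $C\Gamma m^7\sqrt{\sigma_{h+1}}$. By [2, Corollary 5.4], every real positive definite $m\times m$ Hankel matrix satisfies
$$\sigma_{1+2k}\le16\exp\Big(-\frac{\pi^2(k-1)}{2\log(8\lfloor m/2\rfloor/\pi)}\Big)\sigma_1 .$$
So $\sigma_{h+1}\le Ce^{-ch/\log m}$, and the sum is at most $\eta/2$ by the choice of $h$. ∎

## 7 Bounds for Linear Policies

### 7.1 Upper bound

The regulator $K_{\rm lq}$ has real closed-loop eigenvalues by (5.1), but its eigenbasis may be too poorly conditioned for $\mathcal S_{\kappa,\gamma}$. We first estimate this conditioning and then regularize. Assume $\|B\|\le1$, so that $\|F\|\le2$, $\frac14I\preceq G\preceq I$ and $a^\star\ge\frac18$. Put
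$$\Delta=I-\Lambda,\qquad U=Y_0\Delta^{-1},\qquad U_\theta=\Delta^{-\theta}U\Delta^\theta,\qquad\tilde K=K_{\rm lq}F .$$
Note that $\gamma I\preceq\Delta\preceq I$ and $\frac18\Delta\preceq Y_0\preceq2\Delta$.

**Lemma 7.1.** *For every real vector $y$,*
$$\|Uy\|^2+\|\tilde KUy\|^2\le2\,y^\top Uy. \tag{7.1}$$
*For $0<\theta\le\frac12$, we have $\|U\|,\|U_\theta\|\le2$ and $\|U_\theta^{-1}\|\le4/\theta$. Moreover, $\|K_{\rm lq}\|^2\le\|\tilde K\|^2\le22\log(1/\gamma)$.*

*Proof.* Apply (5.2) with $x=FY_0q$ and $e=0$:
$$\|FY_0q\|^2+\|\tilde KY_0q\|^2=q^\top(Y_0-\Lambda Y_0\Lambda)q\le q^\top(\Delta Y_0+Y_0\Delta)q .$$
Taking $q=\Delta^{-1}y$ and using $F^\top F\succeq I$ gives (7.1). It follows that $\|I-U\|\le1$, and hence $\|I-U/2\|\le1$ and $\|U\|\le2$.

The matrix $U_{1/2}=\Delta^{-1/2}Y_0\Delta^{-1/2}$ is symmetric with spectrum in $[\frac18,2]$. Imaginary powers of $\Delta$ are unitary, so Hadamard's three-lines theorem applies on the strip $0\le\operatorname{Re}\theta\le\frac12$. It gives $\|U_\theta\|\le2$ and
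$$\|I-U_\theta/2\|\le(15/16)^{2\theta}\le1-\theta/8 .$$
A Neumann series then gives $\|U_\theta^{-1}\|\le4/\theta$. With $\theta=1/\log(1/\gamma)$ we obtain $\|U^{-1}\|\le\gamma^{-\theta}\cdot4/\theta=4e\log(1/\gamma)$. Finally, (7.1) implies $\|\tilde K\|^2\le2\|U^{-1}\|$, and $\|F^{-1}\|\le1$. ∎

*Proof of Lemma 4.5.* We mix $K_{\rm lq}$ with the zero policy, using the standard convexifying change of variables for state feedback [3]. Let
$$P=UU^\top+\delta^2G,\qquad Q=U\Lambda U^\top+\delta^2\Lambda,\qquad K=\tilde KUU^\top P^{-1}F^{-1}.$$
Note that $\|P^{-1/2}\|\le2/\delta$ and $\|U^\top P^{-1/2}\|\le1$.

*Step 1: membership.* By (5.1) and $F^{-1}AFG=\Lambda$, we have $A+BK=FQP^{-1}F^{-1}$. By Lemma 5.1(c), $0\preceq Q\preceq(1-\gamma)P$. So $FP^{1/2}$ conjugates $A+BK$ to a symmetric matrix with spectrum in $[0,1-\gamma]$. Since $\delta^2I\preceq FPF^\top\preceq17I$, a rotation and rescaling of $FP^{1/2}$ gives an eigenbasis $H$ with $\|H\|=\|H^{-1}\|\le\sqrt{5/\delta}$. By (7.1) and $UU^\top P^{-1}=I-\delta^2GP^{-1}$,
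$$\|K\|^2\le2\,\|U^\top P^{-1}\|\,\|UU^\top P^{-1}\|\le2\cdot\frac2\delta\cdot5=\frac{20}\delta .$$

*Step 2: a resolvent bound.* We claim that for $|z|=1$,
$$\|(zI-\Lambda)(zP-Q)^{-1}\|\le15\,\delta^{-2}\gamma^{-10\delta}. \tag{7.2}$$
Let $(zP-Q)p=f$ with $\|f\|=1$, and put $s=z-1$. We have $|s|\le2|z-\lambda|$ for all $\lambda\in[0,1]$. Diagonalizing $P^{-1/2}QP^{-1/2}$ therefore gives $\|sP^{1/2}p\|\le4/\delta$, and hence
$$\|sU^\top p\|\le4/\delta,\qquad\|sp\|\le8/\delta^2 .$$
Since $\Delta U^\top=U\Delta$ and $G-\Lambda=(U-\Lambda)\Delta$, the equation $(P-Q)p=f-sPp$ becomes
$$\big(U^2+\delta^2(U-\Lambda)\big)\Delta p=f_1+Uf_2 .$$
Here $f_1=f-\delta^2sGp$ has norm at most $9$, and $f_2=-sU^\top p$ has norm at most $4/\delta$. Take $\theta=10\delta$ and multiply by $U_\theta^{-2}\Delta^{-\theta}$:
$$\big(I+\delta^2U_\theta^{-2}(U_\theta-\Lambda)\big)\Delta^{1-\theta}p=U_\theta^{-2}\Delta^{-\theta}f_1+U_\theta^{-1}\Delta^{-\theta}f_2 .$$
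By Lemma 7.1, $\|U_\theta^{-1}\|\le0.4/\delta$. So the matrix in parentheses is within $0.48$ of $I$, and the right side has norm at most $3.04\,\delta^{-2}\gamma^{-\theta}$. Thus $\|\Delta p\|\le\|\Delta^{1-\theta}p\|\le7\delta^{-2}\gamma^{-\theta}$. As $(zI-\Lambda)p=sp+\Delta p$, this proves (7.2).

*Step 3: the ratio.* Along the trajectory $\zeta$ of $K$, write $x_t=FPp_t$. Then $\hat p=(zP-Q)^{-1}(zI-\Lambda)\hat v$, and this filter is the transpose of the one in (7.2). Also $u_t-K_{\rm lq}x_t=-\delta^2\tilde KGp_t$. By Lemma 5.1(b),
$$\|u-K_{\rm lq}x\|_T\le15\gamma^{-10\delta}\|\tilde K\|\sqrt{\mathrm{OPT}_T}.$$
An optimal trajectory $\zeta^*$ satisfies $\|u^*-K_{\rm lq}x^*\|_T\le(1+\|\tilde K\|)\sqrt{\mathrm{OPT}_T}$.

Next, $\tilde B\tilde B^\top\preceq\Delta^2\preceq8Y_0$ implies $\|I+B^\top XB\|\le9$. The difference $\zeta-\zeta^*$ is a disturbance-free trajectory from the zero state. Summing (5.2) along it gives
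$$\|\zeta-\zeta^*\|_T\le3\big(1+16\gamma^{-10\delta}\|\tilde K\|\big)\sqrt{\mathrm{OPT}_T}.$$
The bound on $\|\tilde K\|$ in Lemma 7.1 completes the proof. ∎

### 7.2 Lower bound

The system of Lemma 4.6 has $d$ separated time scales, and a static gain must divide its norm among them. This costs a factor of order $d$. A well-conditioned eigenbasis also forces the division to be exponentially uneven.

Index $\zeta=(u,x)$ by $0,\dots,d$. Let $z_j=1+s_j$, and define
$$g_0=\tfrac12e_0,\qquad g_j=\sqrt{s_j}\,\big(1,\;(z_jI-A)^{-1}B\big)\quad(1\le j\le d).$$
For $i,j\ge1$ we have $g_j(i)=1/(10^{i-j}+10^{j-i})$. For all indices, $g_j(j)=\frac12$ and $0\le g_j(i)\le10^{-|i-j|}$.

For a stabilizing $K$, set $k=(1,-K)$ and $r_j=\langle k,g_j\rangle$. Then $r_0=\frac12$, and for $j\geq1$,
$$r_j=\sqrt{s_j}\,\frac{\det(z_jI-A-BK)}{\det(z_jI-A)}>0 .$$
Summing the geometric bounds on $g_j(i)$ gives, for every $b\ge1$,
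$$\|k\|_1\le4\|r\|_1,\qquad\sum_{j=0}^d2^{j/b}r_j\le\sum_{i=0}^d2^{i/b}|k_i|. \tag{7.3}$$
The first inequality uses $\frac12-\frac29\ge\frac14$, and the second uses $\frac12+\frac14+\frac19\le1$.

**Lemma 7.2.** *If $K\in\mathcal S_{\kappa,\gamma}$ and $b=\lceil80\kappa^2\rceil$, then $\sum_j2^{j/b}r_j\le16\|r\|_1$.*

*Proof.* Let $f_j(\lambda)=s_j/(z_j-\lambda)$. For $\lambda\in[0,1)$, these numbers lie in $[0,1]$ and decrease in $j$. Hence $\sum_{j=1}^{d-1}(f_j-f_{j+1})^2\le1$. By diagonalization, both $N=A$ and $N=A+BK$ satisfy
$$\sum_{j=1}^{d-1}\|(f_j-f_{j+1})(N)\,y\|^2\le\kappa^4\|y\|^2 .$$
Let $g_j'$ be the state part of $g_j$. The Sherman–Morrison formula gives
$$\big(f_j(A+BK)-f_j(A)\big)y=\tau_jg_j',\qquad\tau_j=Kf_j(A)y/r_j .$$
Therefore $\sum_{j=1}^{d-1}\|\tau_jg'_j-\tau_{j+1}g'_{j+1}\|^2\le4\kappa^4\|y\|^2$. In coordinates $j$ and $j+1$, the vectors $g_j',g_{j+1}'$ form a symmetric matrix with least eigenvalue $\frac12-\frac{10}{101}\ge\frac25$. It follows that $\sum_{j=1}^{d-1}\tau_j^2\le25\kappa^4\|y\|^2$.

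Fix $2\le l\le d$, and take $y_i=K_i$ for $i\ge l$ and $y_i=0$ otherwise. For $j<l$ we have $Kf_j(A)y\ge\|y\|^2/2$. Thus
$$\Big(\sum_{j=1}^{l-1}r_j^{-2}\Big)\Big(\sum_{i=l}^dk_i^2\Big)\le100\kappa^4. \tag{7.4}$$
This has the form of Muckenhoupt's condition for weighted Hardy inequalities [15].

Split $\{1,\dots,d\}$ into consecutive blocks $I_1,I_2,\dots$ of length $b$, the last possibly shorter. On a full block, convexity gives $\sum_{I_p}r_j^{-2}\ge b^3(\sum_{I_p}r_j)^{-2}$. By (7.4) and Cauchy–Schwarz,
$$\sum_{i\in I_{p+1}}|k_i|\le\frac{10\kappa^2}b\sum_{j\in I_p}r_j\le\frac18\sum_{j\in I_p}r_j .$$
The weights $2^{i/b}$ vary by at most a factor $4$ over two adjacent blocks, and are at most $2$ for $i\le b$. So by (7.3), the sum $\Sigma=\sum_j2^{j/b}r_j$ satisfies $\Sigma\le2\|k\|_1+\Sigma/2$. Hence $\Sigma\le4\|k\|_1\le16\|r\|_1$. ∎

*Proof of Lemma 4.6.* A non-stabilizing $K$ has infinite cost on some impulse, and so has infinite ratio. Assume from now on that $K$ is stabilizing.

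*Step 1: one burst per scale.* Let $\xi=\sum_{j=0}^dg_j$. Then $\|\xi\|^2\le d+1$ and $\langle k,\xi\rangle=\|r\|_1$. For $1\le j\le d$, let $\chi_j(0)=0$ and $\chi_j(t)=(z_j^2-1)^{1/2}z_j^{-t}$ for $t\ge1$, so that $\sum_t\chi_j(t)^2=1$. Define a reference trajectory and the disturbances that make it feasible:
$$\zeta_t^*=\chi_j(t)\,\xi,\qquad w^{(j)}_t=x^*_{t+1}-Ax_t^*-Bu_t^* .$$
Neither depends on $K$, and the reference costs at most $d+1$.

Let $\zeta$ be the trajectory of $K$ under $w^{(j)}$, and let $\bar\zeta=\sum_t\chi_j(t)\zeta_t$. The difference $\zeta-\zeta^*$ is disturbance-free and vanishes at time $0$. Evaluating its transform at $z_j$ shows that $\bar\zeta-\xi$ is a multiple of $g_j$. Since $u_t=Kx_t$, we also have $\langle k,\bar\zeta\rangle=0$. Hence $\bar\zeta=\xi-(\|r\|_1/r_j)g_j$, and Cauchy–Schwarz gives
$$J_\infty(K;w^{(j)})\ge\|\bar\zeta\|^2\ge\frac{\|r\|_1^2}{8r_j^2}-(d+1).$$
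Summing over $j$,
$$\sum_{j=1}^dJ_\infty(K;w^{(j)})\ge d(d+1)(\Psi-1),\qquad\Psi=\frac{\|r\|_1^2}{8d(d+1)}\sum_{j=1}^dr_j^{-2}. \tag{7.5}$$

*Step 2: bounding $\Psi$.* Let $\bar r$ be the geometric mean of $r_1,\dots,r_d$. By the AM–GM inequality, $\Psi\ge\|r\|_1^2/(16d\,\bar r^2)$ and $\bar r\le\|r\|_1/d$. Thus $\Psi\ge d/16$, and
$$\mathrm{CR}(K)\ge\max\{1,\Psi-1\}\ge d/32 .$$
If $K\in\mathcal S_{\kappa,\gamma}$, Lemma 7.2 and AM–GM give $2^{(d+1)/(2b)}\,\bar r\le16\|r\|_1/d$. Since $b\le81\kappa^2$,
$$\Psi\ge2^{-12}\,d\;2^{(d+1)/(81\kappa^2)}.$$

*Step 3: a single sequence.* Truncate each of the $d$ reference trajectories to its first $N$ steps, concatenate them, and repeat periodically. Let $w$ be the disturbances that make this sequence feasible.

At $t$ steps into a burst, the disturbance has norm $O_d((1+\gamma)^{-t})$. Every $K\in\mathcal S_{\kappa,\gamma}$ has $\|K\|\le\kappa$ and $\|(A+BK)^t\|\le\kappa^2(1+\gamma)^{-t}$. Consequently, as $N\to\infty$, the state of $K$ at the start of each burst tends to zero, uniformly over bursts and over $K$. So does the cost of an isolated burst from time $N$ onward. We can therefore fix $N$ so that every $K\in\mathcal S_{\kappa,\gamma}$ pays at least $J_\infty(K;w^{(j)})-1$ on each burst of type $j$.

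By (7.5), $K$ pays at least $d(d+1)(\Psi-2)$ per period, while the reference pays at most $d(d+1)$. For $T$ exceeding one period, we conclude that
$$J_T(K;w)\ge\max\{1,(\Psi-2)/2\}\,\mathrm{OPT}_T(w)\ge\frac\Psi4\,\mathrm{OPT}_T(w). \qquad\blacksquare$$

## 8 Learning Results

OSC runs projected online gradient descent on the convex losses $\ell_t(M)=c_t(\zeta_t^M)$ and plays the input prescribed by its current iterate $M^t$. Its regret analysis is that of [1, 5]. We repeat it because our constraint set is different.

*Proof of Corollary 2.4.* Take $m=\lceil C\gamma^{-1}\log(\kappa\kappa_BT/\gamma)\rceil$ and $h=\min\{m,\lceil C\log^2(\kappa\kappa_BmT)\rceil\}$. Let $\mathcal K$ be the Frobenius ball of radius $R=C\sqrt{hn}\,\kappa^3\kappa_B^4m^8$, and put $\nu=4\kappa_BW\sqrt m/\gamma$.

The map $M\mapsto u_t^M$ is $2W\sqrt m$-Lipschitz, and $M\mapsto\zeta_t^M$ is affine and $\nu$-Lipschitz. Any sequence of parameters in $\mathcal K$ keeps $\|\zeta_t\|\le2\nu R$. On that ball $c_t$ is $8\beta\nu R$-Lipschitz, by convexity and $0\le c_t\le\beta\|\cdot\|^2$. So $\ell_t$ is $L$-Lipschitz with $L=8\beta\nu^2R$.

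With step size $R/(L\sqrt T)$, gradient descent has regret $O(RL\sqrt T)$ [19], and its iterates move by at most $R/\sqrt T$ per step. Therefore
$$\|x_t-x_t^{M^t}\|\le\sum_{i\ge1}(1-\gamma)^{i-1}\cdot2\kappa_BW\sqrt m\cdot\frac{iR}{\sqrt T}\le\frac{\nu R}{\gamma\sqrt T}.$$
The cost of OSC thus exceeds that of any fixed $M\in\mathcal K$ by at most $O(RL\sqrt T/\gamma)$.

The ball $\mathcal K$ contains the controller of Theorem 2.1 with $\varepsilon=1/T$, whose cost is at most $\beta(\alpha^\star+1/T)\mathrm{OPT}_T$. We have $\mu\,\mathrm{OPT}_T\le\min_u\sum_tc_t(\zeta_t^u)$ and $\mathrm{OPT}_T\le TW^2/\gamma^2$. This gives the first bound.

Each $K\in\mathcal S_{\kappa,\gamma}$ is a real-pole policy with $\Phi(z)=K(zI-A-BK)^{-1}$ and $\Gamma=\kappa^3$. By Lemma 4.4 with $\eta=1/T$, some $M\in\mathcal K$ has $\|\zeta_t^M-\zeta_t^K\|\le2\kappa_BW/(\gamma T)$ for all $t$. This gives the second bound. ∎

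## 9 Stabilized Spectral Policy

We now let $A$ be arbitrary, possibly nonsymmetric or unstable. As in [5], a *stabilized* spectral policy plays $u_t=K_0x_t+\sum_i\Phi_i^Mw_{t-i}$.

**Theorem 9.1.** *If $K_0\in\mathcal S_{\kappa,\gamma}$, then some stabilized spectral policy with $O(\log^2(\kappa\kappa_B/\gamma))$ filters has competitive ratio at most $81\kappa^8\kappa_B^2$.*

*Proof.* Write $A+BK_0=HLH^{-1}$, and set $x'=H^{-1}x$ and $u'=u-K_0x$. This is a bijection onto the trajectories of the $\gamma$-symmetric system $(L,H^{-1}B)$ with disturbances $H^{-1}w$. It satisfies $\|\zeta'\|^2\le3\kappa^2\|\zeta\|^2$ and $\|\zeta\|^2\le3\kappa^4\|\zeta'\|^2$.

Theorem 2.1 with $\varepsilon=1$ gives a spectral controller $M'$ for the new system, with ratio at most $2(1+\kappa\kappa_B)^2+1\le9\kappa^2\kappa_B^2$. Take $M_j=M_j'H^{-1}$. The two changes of norm multiply the ratio by at most $9\kappa^6$. ∎

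## 10 Advantage of Real Eigenvalues

Theorem 9.1 fails if complex eigenvalues are allowed, even when $A$ is normal. Let $d=\lceil1/\gamma\rceil$, let $Ae_i=(1-\gamma)e_{i+1}$ with indices taken cyclically, and let $B=e_1$. This system is controllable, and $A$ is unitarily diagonalizable with margin $\gamma$.

Take $w_0=e_1$ and no further disturbances. The clairvoyant plays $u_0=-1$ and pays $1$. A causal policy with finite ratio must play $u_0=0$. Whatever it does afterwards, coordinate $t$ of $x_t$ equals $(1-\gamma)^{t-1}$ for $1\le t\le d$. Hence
$$\alpha^\star\ge\sum_{t=0}^{d-1}(1-\gamma)^{2t}\ge\frac{1-e^{-2}}{2\gamma}.$$

## 11 Conclusion and Discussion

The spectral relaxation was introduced to save computation, but it also controls much better than the policies it relaxes. On symmetric systems it matches the competitive ratio of the best causal controller, while the benchmark $\mathcal S_{\kappa,\gamma}$ can be worse by a power of $1/\gamma$. On general systems, the existence of one diagonalizably stable policy already bounds the value of knowing the future, independently of the margin and the dimension.

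Our upper and lower bounds on the gap agree up to absolute constants in the prefactor and in the exponent, and we have not determined the best constants. Exact optimality is proved only for symmetric systems. The additive term in Corollary 2.4 is not optimized, and its dependence on $1/\gamma$ is worse than in [5, 18]. All our ratios concern costs comparable to a quadratic, so the gap for norm costs remains open.
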